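\documentclass[11pt, a4paper]{amsart}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage[margin=0.96in]{geometry}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pw}[1]{^{\langle #1\rangle}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}
\title[Friedland--Hayman and sharp spectral gap on the Hamming cube]{Friedland--Hayman type inequalities and the sharp $L^p$ spectral gap, $1<p\le 2$, on the Hamming cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

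\begin{abstract}
We show that for $1<p\le 2$ the dimension free spectral gap of the heat semigroup on mean zero functions in $L^p$ of the Hamming cube is exactly $4(p-1)/p^2$. In Gauss space we prove this for all $1<p<\infty$. The main tool is a Poincar\'e inequality under a nonlinear constraint. Its endpoint is a Friedland--Hayman inequality on the cube, and it also gives an Alt--Caffarelli--Friedman type monotonicity formula on $\bZ^k$ for nonnegative subharmonic functions with nonadjacent supports and at most exponential growth. For the fractional Laplacians $(-\Delta)^\gamma$, $0<\gamma<1$, we find the exact asymptotics of the $L^p$ gap as $p\to1$, and of the $L^1$ gap on the band of levels $[d,D]$ as $D/d\to\infty$.
\end{abstract}
\maketitle

\section{Introduction}

Write $C_n=\{-1,1\}^n$ for the Hamming cube and $\bE$ for the average over it. All functions in this paper are real valued. A function on $C_n$ expands as $f=\sum_S\hat f(S)x^S$, where $x^S=\prod_{i\in S}x_i$. The Laplacian and its fractional powers are the multipliers
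$$
\Delta x^S=-|S|x^S,\qquad \Delta_\gamma x^S=-|S|^\gamma x^S,\quad 0<\gamma\le1 .
$$
The Dirichlet form is a sum over the edges of the cube,
\begin{equation}\label{form}
\cE(f,h)=-\bE(f\Delta h)=2^{-n-1}\sum_{\{x,y\}:\,x\sim y}\big(f(x)-f(y)\big)\big(h(x)-h(y)\big),
\end{equation}
and $\cE(f)=\cE(f,f)=\sum_S|S|\hat f(S)^2$. If $\bE f=0$, then $\bE f^2\le\cE(f)$ and $\|e^{t\Delta}f\|_2\le e^{-t}\|f\|_2$, and both inequalities are sharp.

\medskip

Our subject is the sharp form of the second inequality outside $L^2$. Let $c_{p,\gamma}$ be the largest constant $c$ such that
\begin{equation}\label{gap}
\|e^{t\Delta_\gamma}f\|_p\le e^{-ct}\|f\|_p
\end{equation}
for all $n$, all $t\ge0$ and all $f$ on $C_n$ with $\bE f=0$.

The positivity of $c_{p,1}$ for $1<p<\infty$ is the first case of the heat smoothing conjecture of Mendel and Naor \cite{MN}. (The full conjecture, on tail spaces, is now known to fail for $1<p<2$, see \cite{HI}.) This case was proved by Heilman, Mossel and Oleszkiewicz \cite{HMO}, who obtained
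$$
c_{p,1}\ge \frac{2(p-1)}{p^2-2p+2}.
$$
They also gave a refinement, which yields for instance $c_{4/3,1}\ge 2/3$, and noted that on the Gaussian line the rate is at most $4(p-1)/p^2$. Their lower bounds use only the $L^2$ gap, and as $p\to1$ they are half of this upper bound. Li and Volberg \cite{LV} gave another proof, treated $\gamma<1$ and $p=1$, and raised the question of sharp constants. We prove in Theorem \ref{sharp} that
\begin{equation}\label{main}
c_{p,1}=\frac{4(p-1)}{p^2},\qquad 1<p\le2 .
\end{equation}
For $2<p<\infty$ we show that $4(p-1)/p^2$ is the sharp rate for the $L^p$ distance to the constants on the cube, and the sharp rate for mean zero functions in Gauss space. We do not determine $c_{p,1}$ itself for $p>2$.

\medskip

Put $s\pw{\beta}=|s|^\beta\sgn s$. The reason for \eqref{main} is that the Poincar\'e inequality loses nothing when the condition $\bE g=0$ is replaced by a nonlinear one. Namely, by Theorem \ref{nonlinear},
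\begin{equation}\label{NP}
\bE g\pw{\beta}=0\quad\Longrightarrow\quad \bE g^2\le\cE(g),\qquad 1\le\beta\le2 .
\end{equation}
On an interval, constraints of this kind were studied by Dacorogna, Gangbo and Sub\'ia \cite{DGS}. In Gauss space the case $\beta=2$ is the Beckner--Kenig--Pipher form of the Friedland--Hayman inequality \cite{FH}, which underlies the monotonicity formula of Alt, Caffarelli and Friedman \cite{ACF}; see \cite[Chapter 12]{CS}. The proofs of that inequality known to us begin with a rearrangement into caps or half-spaces. We use instead the observation of Lata\l a and Oleszkiewicz \cite{LO} that the modulus of an odd function is even, and that even functions have spectral gap $2$.

Since no rearrangement is involved, the argument also works on the lattice. Let $u,v\ge0$ be subharmonic functions on $\bZ^k$ of at most exponential growth, whose supports are disjoint and not joined by an edge. If $X_t$ is the continuous time simple random walk with $\bE|X_t|^2=kt$, then
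$$
\frac{\bE u(X_t)^2\ \bE v(X_t)^2}{t(t+1)}\quad\text{is nondecreasing in } t>0 .
$$
This is Theorem \ref{ACFthm}.

\medskip

We then turn to $\gamma<1$, the main theme of \cite{LV}. Say that $f$ has {\it spectrum in} $[d,D]$, for integers $1\le d\le D$, if $\hat f(S)=0$ unless $d\le|S|\le D$. Let $c_\gamma(d,D)$ be the largest $c$ such that \eqref{gap} holds with $p=1$ for all such $f$, in all dimensions. Li and Volberg proved that $c_{1,\gamma}=0$, and that for $0<\gamma<1$ and $1<p\le2$
$$
c_{p,\gamma}\gtrsim (p-1)^\gamma,\qquad c_\gamma(1,D)\gtrsim_\gamma D^{-\gamma}3^{-3D}.
$$
They asked how the $L^1$ constant depends on the band. Theorem \ref{frac} shows that, for fixed $0<\gamma<1$,
\begin{align}
c_{p,\gamma}&=\frac{1+o(1)}{\Gamma(1-\gamma)}\Big(\frac12\log\frac1{p-1}\Big)^{-\gamma}&&\text{as } p\to1,\label{asp}\\
c_\gamma(d,D)&=\frac{1+o(1)}{\Gamma(1-\gamma)}\Big(\frac12\log\frac Dd\Big)^{-\gamma}&&\text{as } D/d\to\infty,\text{ uniformly in } d.\label{asb}
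\end{align}

\begin{remark}
The model for \cite{LV} was the frequency localized Bernstein inequality of Li \cite{Li} in Euclidean space. Its analog on the cube would be $c_\gamma(d,2d)\gtrsim d^\gamma$. This is false: $c_\gamma(d,2d)$ stays bounded as $d\to\infty$. See Section \ref{counter}.
\end{remark}

\section{Poincar\'e-type inequalities with a nonlinear constraint}
\label{poincare}

Call $\phi\in C^1(\bR)$ {\it admissible} if it is odd and, on $(0,\infty)$, the function $\phi'(s)$ is positive and nondecreasing while $\phi'(s)/s$ is nonincreasing. The powers $s\pw\beta$, $1\le\beta\le2$, are admissible. For admissible $\phi$ and every $c>0$,
\begin{equation}\label{pinch}
\min(c,|s|)\le \frac{c\,\phi'(s)}{\phi'(c)}\le\max(c,|s|),\qquad s\in\bR .
\end{equation}
Integrating the upper bound gives
\begin{equation}\label{growth}
\frac{c}{\phi'(c)}|\phi(s)|\le\frac{c^2+s^2}2 .
\end{equation}
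We start with two pointwise inequalities.

\begin{lemma}\label{point1}
Let $\phi$ be admissible, $c>0$ and $0<\lambda\le1$. Then for all $r,w\in\bR$,
$$
\frac{\lambda c}{\phi'(c)}\big(\phi(w+r)+\phi(w-r)\big)\ge 2\lambda c\,w-w^2-\lambda^2(r-c)^2 .
$$
\end{lemma}

\begin{proof}
Replace $\phi(s)$ by $\phi(cs)/(c\phi'(c))$ and $(r,w)$ by $(r/c,w/c)$. So we may assume $c=\phi'(c)=1$. Then \eqref{pinch} gives $|\phi'(s)-1|\le\big||s|-1\big|\le|s-1|$ for all real $s$. As $\phi$ is odd,
$$
R:=\phi(w+r)+\phi(w-r)-2w=w\int_{-1}^1\big(\phi'(r+\tau w)-1\big)\,d\tau .
$$
Put $y=r-1$ and $z=|w|/\lambda\ge|w|$. The function $\sigma\mapsto\int_{-1}^1|y+\tau\sigma|\,d\tau$ is even and convex, hence nondecreasing in $|\sigma|$. Therefore
$$
\lambda|R|\le\lambda^2z\int_{-1}^1|y+\tau z|\,d\tau=\lambda^2\int_{y-z}^{y+z}|s|\,ds
\le\lambda^2\,\frac{(y+z)^2+(y-z)^2}2=\lambda^2(r-1)^2+w^2 .
$$
This contains the claim.
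\end{proof}

\begin{lemma}\label{point2}
Let $\phi$ be admissible and $c>0$. Then for all $a,b\in\bR$,
$$
\frac{c}{\phi'(c)}\big(\phi(a)+\phi(b)\big)\ge 2c\sqrt{a_+^2+b_+^2}-c^2-\frac{a^2+b^2}2 .
$$
\end{lemma}

\begin{proof}
We may assume $a\ge b$. If $a\ge0\ge b$, this is Lemma \ref{point1} with $\lambda=1$, $w=(a+b)/2$ and $r=(a-b)/2$. If $a<0$, it follows from \eqref{growth}.

Now let $b>0$ and put $N=\sqrt{a^2+b^2}$. The function
$$
\frac{\phi(s)}{s^2}=\int_0^1\frac{\phi'(\tau s)}{\tau s}\,\tau\,d\tau
$$
is nonincreasing on $(0,\infty)$. Hence $\phi(a)+\phi(b)\ge(a^2+b^2)\phi(N)/N^2=\phi(N)+\phi(0)$, and we apply the first case to the pair $(N,0)$.
\end{proof}

The main inequality will be used on several spaces, so we isolate what it needs. Let $(\Omega,\mu)$ be a probability space with a measure preserving involution, written $x\mapsto-x$. Let $\cE$ be a quadratic form on a linear subspace $\mathcal D\subset L^2(\mu)$. We assume that $\mathcal D$ and $\cE$ are invariant under the involution, and that for $h\in\mathcal D$:
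\begin{itemize}
\item[(A1)] $|h|\in\mathcal D$ and $\cE(|h|)\le\cE(h)$;
\item[(A2)] if $h$ is odd, then $\cE(h)\ge\bE h^2$;
\item[(A3)] if $h$ is even, then $\cE(h)\ge2\Var h$.
\end{itemize}
On the cube (A1) is clear from \eqref{form}. Conditions (A2) and (A3) hold because odd functions involve only odd $|S|$ and even functions only even $|S|$. By the Hermite expansion, the form $\bE|\nabla h|^2$ in Gauss space satisfies the three conditions as well.

\begin{theorem}\label{nonlinear}
Assume {\rm (A1)--(A3)}, and let $\phi$ be admissible. If $g\in\mathcal D$ and $\bE\phi(g)=0$, then
$$
\bE g^2\le\cE(g).
$$
In particular, \eqref{NP} holds on the Hamming cube.
\end{theorem}

\begin{proof}
Note that $\phi(g)$ is integrable by \eqref{growth}. Suppose that $\cE(g)<\bE g^2$. We will show that $\bE\phi(g)\ne0$.

Write $g=h+w$ with $h$ odd and $w$ even. Put $r=|h|$, $\bar r=\bE r$ and $\bar w=\bE w$. By invariance,
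$$
\cE(g)=\cE(h)+\cE(w),\qquad \bE g^2=\bE r^2+\bE w^2,\qquad 2\bE\phi(g)=\bE\big(\phi(w+r)+\phi(w-r)\big).
$$
The function $r$ is even, so we have two lower bounds for $\cE(h)$ and one for $\cE(w)$:
$$
\cE(h)\ge\bE r^2,\qquad \cE(h)\ge\cE(r)\ge2\bE r^2-2\bar r^2,\qquad \cE(w)\ge2\bE w^2-2\bar w^2 .
$$
Add them with weights $1-\lambda^2$, $\lambda^2$ and $1$. Since $\cE(g)<\bE g^2$, we get
\begin{equation}\label{star}
\lambda^2\bE r^2+\bE w^2<2\lambda^2\bar r^2+2\bar w^2\qquad\text{for every }\lambda\in[0,1].
\end{equation}
Taking $\lambda=0$ shows that $\bar w\neq0$. Replacing $g$ by $-g$ if needed, we assume $\bar w>0$.

\medskip

{\it Case 1: $\bar w\le\bar r$.} Use Lemma \ref{point1} with $\lambda=\bar w/\bar r$ and $c=2\bar r$. Then $\lambda c=2\bar w$ and $\bE(r-c)^2=\bE r^2$, so
$$
\frac{2\lambda c}{\phi'(c)}\,\bE\phi(g)\ge4\bar w^2-\bE w^2-\lambda^2\bE r^2 .
$$
For this $\lambda$ the right side of \eqref{star} equals $4\bar w^2$. Hence $\bE\phi(g)>0$.

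\medskip

{\it Case 2: $\bar w>\bar r$.} Put $a=w+r$ and $b=w-r$. Both have positive mean. Jensen's inequality for the convex function $(a_+^2+b_+^2)^{1/2}$ gives
$$
\bE\sqrt{a_+^2+b_+^2}\ge c:=\sqrt{2\bar w^2+2\bar r^2}.
$$
By Lemma \ref{point2} with this $c$, and by \eqref{star} with $\lambda=1$,
$$
\frac{2c}{\phi'(c)}\,\bE\phi(g)\ge c^2-\bE w^2-\bE r^2>0 .
$$
So $\bE\phi(g)>0$ in this case too.
\end{proof}

Every linear function $\sum a_ix_i$ gives equality in \eqref{NP}. The case $\beta=2$ can be stated as follows. If $u,v\in\mathcal D$ are nonnegative, nonzero and $uv=0$, then
\begin{equation}\label{FHform}
\cE\Big(\frac u{\|u\|_2}-\frac v{\|v\|_2}\Big)\ge2 .
\end{equation}

On the cube this has a formulation in terms of eigenvalues. For nonempty $A\subset C_n$, let $s_A(x)$ be the number of neighbours of $x$ outside $A$, and put
$$
\lambda(A)=\min\Big\{\cE(u)+\tfrac12\bE(s_Au^2):\ u=0\text{ off }A,\ \bE u^2=1\Big\}.
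$$
The extra term doubles the weight of the edges leaving $A$. Thus $\lambda(A)$ is the first Dirichlet eigenvalue of $A$ when the boundary is placed at the midpoints of these edges.

\begin{cor}[Friedland--Hayman inequality on the cube]\label{FHcube}
If $A,B\subset C_n$ are nonempty and disjoint, then
$$
\lambda(A)+\lambda(B)\ge2 .
$$
Equality holds for the two halves $\{\pm x_1>0\}$ and, when $n$ is odd, for the two halves $\{\pm\sum x_i>0\}$.
\end{cor}

\begin{proof}
Let $u$ and $v$ be minimizers for $A$ and $B$, which we can take nonnegative. By \eqref{FHform} and \eqref{form},
$$
2\le\cE(u-v)=\cE(u)+\cE(v)+2^{-n}\sum_{x\in A,\ y\in B,\ x\sim y}u(x)v(y)\le\lambda(A)+\lambda(B),
$$
where we used $u(x)v(y)\le\frac12u(x)^2+\frac12v(y)^2$. For the two examples, take as test functions the normalized positive and negative parts of $x_1$, respectively of $\sum x_i$. Then $u-v$ is linear and $u(x)=v(y)$ on every edge from $A$ to $B$, so $\lambda(A)+\lambda(B)\le\cE(u-v)=2$.
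\end{proof}

\begin{remark}
We also recover the classical inequality of \cite{FH}. Let $Y$ be the first Dirichlet eigenfunction of a domain in $S^{k-1}$, with eigenvalue $\alpha(\alpha+k-2)$, $\alpha>0$. Put $u=|x|^\alpha Y(x/|x|)$ in Gauss space. Since $\bE|x|^{2\alpha}=(2\alpha+k-2)\bE|x|^{2\alpha-2}$, we have $\bE|\nabla u|^2=\alpha\,\bE u^2$. For two disjoint domains, \eqref{FHform} then reads $\alpha_1+\alpha_2\ge2$.
\end{remark}

\section{The Laplacian and its sharp spectral gap}
\label{laplacian}

In this section $\kappa_p=4(p-1)/p^2$.

\subsection{The Hamming cube}

The next lemma is the inequality of Stroock and Varopoulos. It is used in the same way in \cite{HMO} and, with another constant, in \cite{LV}.

\begin{lemma}\label{SV}
For $p>1$ and $a,b\in\bR$,
$$
(a-b)\big(a\pw{p-1}-b\pw{p-1}\big)\ge\kappa_p\big(a\pw{p/2}-b\pw{p/2}\big)^2 .
$$
\end{lemma}

\begin{proof}
This is the Cauchy--Schwarz inequality $\big(\int_b^a|s|^{p/2-1}ds\big)^2\le(a-b)\int_b^a|s|^{p-2}ds$.
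\end{proof}

\begin{theorem}\label{sharp}
Let $f:C_n\to\bR$ and $t\ge0$. If $1<p\le2$ and $\bE f=0$, then
\begin{equation}\label{sharp1}
-\bE\big(f\pw{p-1}\Delta f\big)\ge\kappa_p\,\bE|f|^p\qquad\text{and}\qquad \|e^{t\Delta}f\|_p\le e^{-\kappa_pt}\|f\|_p .
\end{equation}
If $2\le p<\infty$, then
\begin{equation}\label{sharp2}
\min_{a\in\bR}\|e^{t\Delta}f-a\|_p\le e^{-\kappa_pt}\min_{a\in\bR}\|f-a\|_p .
\end{equation}
In none of these inequalities can $\kappa_p$ be replaced by a larger constant independent of $n$.
\end{theorem}

\begin{proof}
Let $1<p\le2$ and $\bE f=0$. Put $g=f\pw{p/2}$ and $\beta=2/p\in[1,2)$. Then $\bE g\pw\beta=0$. Lemma \ref{SV}, applied on each edge, and Theorem \ref{nonlinear} give
$$
\cE\big(f,f\pw{p-1}\big)\ge\kappa_p\,\cE(g)\ge\kappa_p\,\bE g^2=\kappa_p\,\bE|f|^p .
$$
The function $f_t=e^{t\Delta}f$ also has mean zero, and
\begin{equation}\label{deriv}
\frac d{dt}\bE|f_t|^p=-p\,\cE\big(f_t,f_t\pw{p-1}\big).
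\end{equation}
Integration gives the second inequality in \eqref{sharp1}.

The dual of the mean zero subspace of $L^p$ is the quotient of $L^{p'}$ by the constants. The symmetric operator $e^{t\Delta}$ has the same norm on both, and $\kappa_p=\kappa_{p'}$. This proves \eqref{sharp2}, and reduces its sharpness to that of \eqref{sharp1}.

By \eqref{deriv} at $t=0$, it remains to show that the first inequality in \eqref{sharp1} is sharp. We use the discrete version of the example in \cite[Remark 3.4]{HMO}. Let $\ell=n^{-1/2}\sum x_i$ and $f=\ell\pw\beta$. Then $f$ is odd, $\bE|f|^p=1$ and $f\pw{p-1}=\ell\pw{2-\beta}$. If $x'$ denotes $x$ with its first coordinate flipped, then
$$
\cE\big(f,f\pw{p-1}\big)=\bE\, Q\big(\ell(x),\ell(x')\big),\qquad
Q(a,b)=\frac{(a\pw\beta-b\pw\beta)(a\pw{2-\beta}-b\pw{2-\beta})}{(a-b)^2}.
$$
Set $Q(a,a)=\beta(2-\beta)=\kappa_p$ for $a\neq0$. Then $Q$ is continuous on $\bR^2\setminus\{0\}$ and homogeneous of degree $0$, hence bounded. Since $|\sum x_i|\to\infty$ in probability, $\bE\,Q(\ell(x),\ell(x'))\to\kappa_p$ as $n\to\infty$.
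\end{proof}

\subsection{Gauss space}

In this subsection $\bE$ refers to the standard Gaussian measure on $\bR^k$, $H^1$ is the corresponding Sobolev space, and $U_t$ is the Ornstein--Uhlenbeck semigroup, with generator $\sum_j(\partial_j^2-x_j\partial_j)$. We use the Gaussian Faber--Krahn inequality of Ehrhard \cite{Eh} in the following special case: if $u\in H^1$ vanishes on a set of measure at least $1/2$, then
\begin{equation}\label{FK}
\bE u^2\le\bE|\nabla u|^2 .
\end{equation}
This lets us continue \eqref{NP} below $\beta=1$.

\begin{prop}\label{gaussbeta}
Let $0<\beta<1$. If $g\in H^1$ and $\bE g\pw\beta=0$, then $\bE g^2\le\bE|\nabla g|^2$.
\end{prop}

\begin{proof}
Let $\xi$ be an additional standard Gaussian coordinate, and put $\sigma(s)=\bE\sgn(s+\xi)$. This function is odd, and $0<\sigma(s)\le\min(1,s)$ for $s>0$. By scaling,
$$
\int_0^\infty\sigma(s/c)\,c^{\beta-1}\,dc=K_\beta\, s\pw\beta,\qquad 0<K_\beta<\infty .
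$$
By Fubini's theorem, $\int_0^\infty\bE\sigma(g/c)\,c^{\beta-1}dc=0$. The integrand is continuous, so $\bE\sigma(g/c)=0$ for some $c>0$.

For this $c$, the function $G=g+c\xi$ on $\bR^{k+1}$ is positive with probability $1/2$ and negative with probability $1/2$. Apply \eqref{FK} to $G_+$ and $G_-$ and add. The result is $\bE g^2+c^2\le\bE|\nabla g|^2+c^2$.
\end{proof}

\begin{theorem}\label{gauss}
Let $1<p<\infty$. If $F\in L^p$ on Gauss space and $\bE F=0$, then
$$
\|U_tF\|_p\le e^{-\kappa_pt}\|F\|_p,\qquad t\ge0 .
$$
The constant $\kappa_p$ is sharp in every dimension.
\end{theorem}

\begin{proof}
Let $p>2$. By density we can take $F$ to be a polynomial. Then $g=(U_tF)\pw{p/2}$ belongs to $H^1$ and $\bE g\pw{2/p}=0$. Integration by parts and Proposition \ref{gaussbeta} give
$$
\frac d{dt}\bE|U_tF|^p=-p\kappa_p\,\bE|\nabla g|^2\le-p\kappa_p\,\bE|U_tF|^p .
$$

Let $p\le2$, and let $F,H$ be bounded and continuous, with $\bE F=0$. Let $Z:C_{kn}\to\bR^k$ be the vector of normalized sums over $k$ blocks of length $n$. Apply \eqref{sharp1} to $F(Z)-\bE F(Z)$ and pair the result with $H(Z)$. As $n\to\infty$, the central limit theorem gives $|\bE(H\,U_tF)|\le e^{-\kappa_pt}\|F\|_p\|H\|_{p'}$. We conclude by density.

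Sharpness on the line, and hence on $\bR^k$, is \cite[Remark 3.4]{HMO}: one tests on odd smoothings of $x\pw{2/p}$.
\end{proof}

\section{A monotonicity formula on the lattice}
\label{lattice}

Let $\omega$ run over the $2k$ unit vectors of $\bZ^k$. Put $D_\omega h(x)=h(x+\omega)-h(x)$ and $L=\frac12\sum_\omega D_\omega$. The random walk with generator $L$, started at $0$, is $X_t=\sum_\omega N_\omega\,\omega$, where the $N_\omega$ are independent Poisson variables of mean $t/2$. Let $\mathcal D$ be the space of functions satisfying $|h(x)|\le Ce^{C|x|}$ for some $C$. On $\mathcal D$ define
$$
\cE_t(h)=\frac t2\sum_\omega\bE\big(D_\omega h(X_t)\big)^2 .
$$
For this form the gap on even functions is almost $2$ when $t$ is large.

\begin{lemma}\label{evengap}
Let $t>0$ and $h\in\mathcal D$. Then $\cE_t(h)\ge\Var h(X_t)$. If $h$ is even, then
$$
\cE_t(h)\ge\frac{2t+1}{t+1}\Var h(X_t).
$$
\end{lemma}

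\begin{proof}
Parseval's identity for Charlier polynomials (see, e.g., \cite{LP}) states that
$$
\bE h(X_t)^2=\sum_{j\ge0}W_j,\qquad W_j=\frac{(t/2)^j}{j!}\sum_{\omega_1,\dots,\omega_j}\big(\bE D_{\omega_1}\cdots D_{\omega_j}h(X_t)\big)^2 .
$$
Applied to each $D_\omega h$, it gives $\cE_t(h)=\sum_j jW_j$. This proves the first claim, and also that $\cE_t(h)\ge2\Var h(X_t)-W_1$.

Let $h$ be even. Then $m_\omega=\bE D_\omega h(X_t)$ satisfies $m_\omega=m_{-\omega}$. Since $D_\omega D_{-\omega}=-D_\omega-D_{-\omega}$, we have $\bE D_\omega D_{-\omega}h(X_t)=-2m_\omega$. Keeping only these terms in $W_2$, we get
$$
W_2\ge\frac{t^2}2\sum_\omega m_\omega^2=tW_1 .
$$
So $W_1\le\Var h(X_t)/(1+t)$, and the second claim follows.
\end{proof}

The quantity below is a lattice counterpart of the parabolic two-phase functional of Caffarelli (see \cite{CS}). For a single harmonic function, the growth of $\bE u(X_t)^2$ was studied by Lippner and Mangoubi \cite{LM}.

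\begin{theorem}\label{ACFthm}
Let $u,v\in\mathcal D$ be nonnegative, with $Lu\ge0$ and $Lv\ge0$. Assume that $u(x)v(y)=0$ whenever $|x-y|\le1$. Then
$$
J(t)=\frac{\bE u(X_t)^2\ \bE v(X_t)^2}{t(t+1)}
$$
is nondecreasing on $(0,\infty)$.
\end{theorem}

\begin{proof}
We may assume that neither function vanishes identically. Then $H_u(t)=\bE u(X_t)^2$ and $H_v(t)=\bE v(X_t)^2$ are positive for $t>0$. From $L(u^2)=2uLu+\frac12\sum_\omega(D_\omega u)^2$ we get $tH_u'\ge\cE_t(u)$, and likewise for $v$.

Fix $t>0$, and let $\mu$ be the law of $X_t$. The form $\frac{2t+2}{2t+1}\cE_t$ is invariant under $x\mapsto-x$ and satisfies (A1). By Lemma \ref{evengap} it satisfies (A2) and (A3). The assumption on the supports implies $D_\omega u\,D_\omega v=0$ everywhere. Thus \eqref{FHform} gives
$$
2\le\frac{2t+2}{2t+1}\Big(\frac{\cE_t(u)}{H_u}+\frac{\cE_t(v)}{H_v}\Big)\le\frac{2t(t+1)}{2t+1}\,\big(\log H_uH_v\big)' .
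$$
This says that $(\log H_uH_v)'\ge(\log t(t+1))'$.
\end{proof}

The quadratic growth of the denominator cannot be improved. For $u=(x_1)_+$ and $v=(x_1)_-$ one has $J(t)=t/(4t+4)$.

\section{Fractional Laplacian, band spectrum and $p$ near $1$}
\label{band}

We return to the cube and fix $0<\gamma<1$. We use two standard formulas, valid for $\lambda\ge0$:
$$
\lambda^\gamma=\int_0^\infty(1-e^{-s\lambda})\,d\nu(s),\qquad e^{-t\lambda^\gamma}=\int_0^\infty e^{-s\lambda}\,d\rho_t(s).
$$
Here $d\nu=\frac{\gamma}{\Gamma(1-\gamma)}s^{-1-\gamma}ds$ and $\rho_t$ is a probability measure. Their tails are
\begin{equation}\label{tails}
\nu(T,\infty)=\frac{T^{-\gamma}}{\Gamma(1-\gamma)},\qquad \rho_1(T,\infty)=(1+o(1))\frac{T^{-\gamma}}{\Gamma(1-\gamma)}\quad\text{as }T\to\infty;
\end{equation}
see \cite[Lemma 5.1]{LV}. So the gap of $\Delta_\gamma$ is governed by the time at which the ordinary heat flow begins to contract. We bound this time from both sides.

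\subsection{Hypercontractivity gives the lower bounds}

The first lemma is a form of the argument in \cite[Section 4]{LV}.

\begin{lemma}\label{sub}
Let $1\le p\le\infty$, and let $X$ be a $\Delta$-invariant space of functions on $C_n$. Let $M(s)\le1$ be the norm of $e^{s\Delta}$ on $(X,\|\cdot\|_p)$. Then the norm of $e^{t\Delta_\gamma}$ on this space is at most
$$
\exp\Big(-t\int_0^\infty(1-M(s))\,d\nu(s)\Big).
$$
\end{lemma}

\begin{proof}
We have $\Delta_\gamma=\lim_{\eps\to0}(B_\eps-\nu(\eps,\infty)I)$, where $B_\eps=\int_\eps^\infty e^{s\Delta}d\nu(s)$. On $X$,
$$
\big\|e^{t(B_\eps-\nu(\eps,\infty)I)}\big\|\le e^{t\|B_\eps\|-t\nu(\eps,\infty)}\le\exp\Big(-t\int_\eps^\infty(1-M)\,d\nu\Big).
$$
Let $\eps\to0$.
\end{proof}

Recall from \cite[Chapter 9]{OD} that $\|e^{T\Delta}f\|_2\le\|f\|_p$ when $1<p\le2$ and $e^{-2T}=p-1$, and that $\|f\|_2\le e^D\|f\|_1$ when $f$ has degree at most $D$. The second fact and H\"older's inequality give
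\begin{equation}\label{holder}
\|f\|_p\le e^{2(p-1)D}\|f\|_1,\qquad 1\le p\le2,\quad \deg f\le D .
\end{equation}

\begin{prop}\label{after}
Let $f$ have spectrum in $[d,D]$, and put $T=\frac12\log(D/d)$. Then
$$
\|e^{s\Delta}f\|_1\le e^{-d(s-T-2)}\|f\|_1,\qquad s\ge T .
$$
\end{prop}

\begin{proof}
With $p=1+d/D$ we have
$$
\|e^{s\Delta}f\|_2\le e^{-d(s-T)}\|e^{T\Delta}f\|_2\le e^{-d(s-T)}\|f\|_p\le e^{-d(s-T)}e^{2d}\|f\|_1 ,
$$
and the $L^1$ norm is at most the $L^2$ norm.
\end{proof}

\subsection{Codes give the upper bounds}

We now need band limited functions whose positive and negative parts stay apart under the heat flow. We take differences of cosets of a Gilbert--Varshamov code. Invariance under a good code is a known way to remove low Fourier levels, see \cite{KN,MN}.

\begin{lemma}\label{code}
Let $1\le d<d'$ be integers, and put
$$
N=d+d',\qquad \eta=\frac{d'-d}{d'+d},\qquad \delta=\delta(\eta)=\frac{\eta^2}{40\log(e/\eta)} .
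$$
There are probability densities $\pi_+,\pi_-$ on $C_N$ whose supports are at Hamming distance greater than $\delta N$, and such that $\pi_+-\pi_-$ has spectrum in $[d,d']$.
\end{lemma}

\begin{proof}
Identify subsets of $\{1,\dots,N\}$ with vectors of $\mathbb F_2^N$. We first find a subspace $V$ whose nonzero elements have size in $[d,d']$, and such that
\begin{equation}\label{volume}
\sum_{j\le\delta N}\binom Nj<|V| .
\end{equation}
Let $k=\lfloor\eta^2N/2\rfloor$. If $k=0$, then $\delta N<1$, and we let $V$ be spanned by one set of size $d$.

If $k\ge1$, take a uniformly random linear map $\mathbb F_2^k\to\mathbb F_2^N$. By Hoeffding's inequality, the image of a given nonzero vector has size outside $[d,d']$ with probability at most $2e^{-\eta^2N/2}\le2e^{-k}$. Since $2(2^k-1)e^{-k}<1$, some map has no such vector. Its range $V$ has $2^k\ge2^{\eta^2N/4}$ elements. The left side of \eqref{volume} is at most $(e/\delta)^{\delta N}\le e^{\eta^2N/8}$, because $\log(e/\delta)\le5\log(e/\eta)$. So \eqref{volume} holds.

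The function $\pi_+=\sum_{S\in V}x^S$ is the uniform density on a subgroup of $C_N$ of index $|V|$. By \eqref{volume}, the balls of radius $\delta N$ centered on this subgroup miss some point $z$. Put $\pi_-(x)=\pi_+(x_1z_1,\dots,x_Nz_N)$. Then the supports are more than $\delta N$ apart, and $\pi_+-\pi_-=\sum_{S\in V}(1-z^S)x^S$ has the required spectrum.
\end{proof}

\begin{prop}\label{before}
In the notation of Lemma \ref{code}, let $m\ge1$ be odd. There are functions $f,h$ on $C_{Nm}$ with $\|f\|_1=\|h\|_\infty=1$, such that $f$ has spectrum in $[d,Nm]$ and
\begin{equation}\label{decode}
1-\bE\big(h\,e^{s\Delta}f\big)\le\frac4\delta\exp\Big(-\frac{me^{-2s}}2\Big),\qquad s\ge0 .
\end{equation}
If $m=1$, then $f$ has spectrum in $[d,d']$, and the left side of \eqref{decode} is at most $2s/\delta$.
\end{prop}

\begin{proof}
Map $C_N$ into $C_{Nm}$ by repeating each coordinate $m$ times. Let $\tilde\pi_\pm$ be the densities of the images of the measures $\pi_\pm$, and put $f=(\tilde\pi_+-\tilde\pi_-)/2$. Then $\|f\|_1=1$. The coefficient $\hat f(S)$ equals the coefficient of $(\pi_+-\pi_-)/2$ at the set of blocks that meet $S$ in an odd number of points. This gives both statements on the spectrum.

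To define $h(x)$, take the majority in each block of $x$. Put $h(x)=1$ if the resulting point of $C_N$ is closer to the support of $\pi_+$ than to that of $\pi_-$, and $h(x)=-1$ otherwise.

Now $e^{s\Delta}\tilde\pi_\pm$ is the density of a point drawn from $\tilde\pi_\pm$ whose coordinates are then flipped independently with probability $(1-e^{-s})/2$. Let $q$ be the probability that this changes the majority of a given block. Hoeffding's inequality gives $q\le\exp(-me^{-2s}/2)$, and for $m=1$ we have $q\le s/2$. The value of $h$ differs from the sign $\pm$ only if more than $\delta N/2$ majorities change. By Markov's inequality this has probability at most $2q/\delta$. Hence $\bE(h\,e^{s\Delta}f)\ge1-4q/\delta$.
\end{proof}

\subsection{The asymptotics}

\begin{theorem}\label{frac}
For every fixed $0<\gamma<1$, the relations \eqref{asp} and \eqref{asb} hold.
\end{theorem}

\begin{proof}
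We begin with \eqref{asb}. Put $T=\frac12\log(D/d)$. All error terms below depend only on $T$ and $\gamma$. By Lemma \ref{sub} and Proposition \ref{after}, for $T\ge1$,
$$
c_\gamma(d,D)\ge\Big(1-\frac1T\Big)\,\nu(T+2+\log T,\infty)=(1+o(1))\frac{T^{-\gamma}}{\Gamma(1-\gamma)} .
$$

For the upper bound apply Proposition \ref{before} with $d'=2d$. Then $N=3d$, and $\delta=\delta(1/3)$ is an absolute constant. Let $m$ be the largest odd integer not exceeding $D/(3d)$. Then $m\ge e^{2T}/9$, and $f$ has spectrum in $[d,D]$. By \eqref{decode} and Proposition \ref{after},
$$
1-\bE\big(h\,e^{s\Delta}f\big)\le
\begin{cases}
4\delta^{-1}e^{-T^2/18},& s\le T-\log T,\\
2,& T-\log T<s\le T+2+\log T,\\
1+1/T,& s>T+2+\log T .
\end{cases}
$$
By \eqref{tails}, the middle interval has $\rho_1$-measure $o(T^{-\gamma})$. Integrating against $\rho_1$, we obtain
\begin{equation}\label{timeone}
\|e^{\Delta_\gamma}f\|_1\ge\bE\big(h\,e^{\Delta_\gamma}f\big)\ge1-(1+o(1))\frac{T^{-\gamma}}{\Gamma(1-\gamma)} .
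\end{equation}
The left side is at most $e^{-c_\gamma(d,D)}$. This proves \eqref{asb}.

\medskip

For \eqref{asp} put $T_p=\frac12\log\frac1{p-1}$. If $\bE f=0$, hypercontractivity gives
$$
\|e^{s\Delta}f\|_p\le\|e^{s\Delta}f\|_2\le e^{-(s-T_p)}\|f\|_p,\qquad s\ge T_p .
$$
Lemma \ref{sub} then gives the lower bound as before.

For the upper bound take the function $f$ of \eqref{timeone} with $d=1$ and $D=\lfloor((p-1)T_p)^{-1}\rfloor$. Then $T=\frac12\log D=(1+o(1))T_p$. By \eqref{holder},
$$
\|e^{\Delta_\gamma}f\|_1\le\|e^{\Delta_\gamma}f\|_p\le e^{-c_{p,\gamma}}\|f\|_p\le e^{-c_{p,\gamma}+2/T_p}.
$$
Compare this with \eqref{timeone}, and note that $1/T_p=o(T_p^{-\gamma})$.
\end{proof}

\section{Counterexamples}
\label{counter}

\subsection{Counterexample to $c_\gamma(d,2d)\gtrsim d^\gamma$}

\begin{prop}\label{thin}
Let $0<\gamma<1$ and $1\le d<D$, and put $\eta=(D-d)/(D+d)$. Then
$$
c_\gamma(d,D)\le4\Big(\frac{40\log(e/\eta)}{\eta^2}\Big)^\gamma .
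$$
\end{prop}

\begin{proof}
Use Proposition \ref{before} with $d'=D$ and $m=1$. It gives
$$
1-\bE\big(h\,e^{s\Delta}f\big)\le2\min(1,s/\delta)\le4\big(1-e^{-s/\delta}\big).
$$
Integrating against $\rho_t$, we get $\|e^{t\Delta_\gamma}f\|_1\ge1-4(1-e^{-t\delta^{-\gamma}})\ge1-4t\delta^{-\gamma}$. Now let $t\to0$.
\end{proof}

Lemma \ref{sub} and Proposition \ref{after} always give $c_\gamma(d,D)\ge\frac12\nu(T+3,\infty)$, where $T=\frac12\log(D/d)$. Together with Proposition \ref{thin} and \eqref{asb}, this shows that $c_\gamma(d,D)$ is comparable to $(\log(D/d))^{-\gamma}$ whenever $D\ge(1+\eps)d$, with constants depending only on $\eps>0$ and $\gamma$. We do not determine the order of $c_\gamma(d,D)$ as $D/d\to1$. For estimates on such narrow bands when $p>1$, see \cite{EI}.

\subsection{Counterexample to \eqref{NP} for $\beta>2$}

Let $g=1$ except at one point of $C_n$, where $g=-(2^n-1)^{1/\beta}$. Then $\bE g\pw\beta=0$ and $\bE g^2\ge1$, while
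$$
\cE(g)\le n\,2^{-n-1}\big(1+2^{n/\beta}\big)^2\to0\qquad\text{as }n\to\infty .
$$
So for $\beta>2$ no dimension free constant is possible, and the Friedland--Hayman case is the true endpoint.

\subsection{Counterexample to \eqref{NP} on the cube for small $\beta$}

Let $A\subset C_3$ consist of three vertices of one face. It has five boundary edges. Put $g=1$ on $A$ and $g=-(3/5)^{1/\beta}$ off $A$. Then $\bE g\pw\beta=0$, and
$$
\frac{\cE(g)}{\bE g^2}\to\frac{5/16}{3/8}=\frac56\qquad\text{as }\beta\to0 .
$$
Thus Proposition \ref{gaussbeta} does not carry over to the cube for small $\beta$, and the proof of \eqref{sharp1} cannot be repeated for large $p$. This example does not contradict \eqref{main} for large $p$, because Lemma \ref{SV} is far from an equality on the edges where $g$ changes sign. We expect \eqref{main} to hold for all $1<p<\infty$, but for $p>2$ this remains open.

\end{document}
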